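# ON THE NUMBER OF NON-CIRCULAR SOURCES THAT CUMULANTS CAN IDENTIFY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many independent non-circular sources can be blindly identified when the complex cumulant tensors of one order are used jointly. We prove that, for $J\ge2$ sensors and sources whose three fourth-order cumulants are nonzero, almost every mixing matrix is locally identifiable from the fourth-order statistics if and only if there are at most $1^2+2^2+\dots+J^2$ sources. In contrast with order 2, identically distributed sources are no exception. For the full set of cumulants of an even order $d\ge4$, the threshold is given by a water-filling formula, which can exceed the usual parameter count. We prove this formula, for nonzero source cumulants, for all but finitely many pairs $(J,d)$. For sufficiently large $J$ we also obtain the exact fourth-order threshold for QAM sources. Strictly below each of these thresholds, the solution is globally unique for almost all mixing matrices and source cumulants.

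## 1 INTRODUCTION

We study the model
$$Y=\mathbf MX+N,\tag{1}$$
with $J\ge2$ observations, $I$ mutually independent complex sources and a mixing matrix $\mathbf M\in\mathbb C^{J\times I}$. The noise $N$ is Gaussian, with arbitrary covariance, and independent of $X$. The number of sources may far exceed the number of sensors. The task is to find the columns $M_i$ of $\mathbf M$, up to scale and order.

Non-circular sources have several cumulant tensors of each order. In [1], for $I\le J$, these are combined in a simultaneous Takagi factorization and Hermitian eigenvalue decomposition. It is also shown there that order 2 leaves a real orthogonal factor undetermined when the sources are identically distributed. At the other extreme, the full distribution of $Y$ identifies any number of non-Gaussian sources with non-collinear columns [2]. We ask exactly how much the additional statistics of a fixed order are worth.

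The results are stated in Section 2 and reduced to a rank problem in Section 3. Sections 4 and 5 provide the tools. Section 6 treats the full set of fourth-order cumulants, which covers BPSK sources. Section 7 treats QAM sources and higher orders. Section 8 draws a consequence for arbitrary methods in strong noise.

Throughout, $n=J-1$ and $m=2n$. The symbol $\cdot^*$ denotes complex conjugation, and $a^p$ a symmetric tensor power. "General" means outside a proper algebraic subset.

## 2 THE NUMBER OF IDENTIFIABLE SOURCES

Fix an even order $d\ge4$. The cumulant of *type* $q$ has $q$ conjugated and $p=d-q$ unconjugated arguments. We call the types $0$ and $d$ *extreme*. Define
$$\nu_q(a,b)=a^p\otimes b^q\in E_q=\mathrm{Sym}^p\mathbb C^J\otimes\mathrm{Sym}^q\mathbb C^J,\qquad L_q=\dim E_q=\binom{p+n}{n}\binom{q+n}{n}.$$
We have
$$\mathcal C_Y^{(p,q)}=\sum_{i=1}^I\kappa_{iq}\,\nu_q(M_i,M_i^*),\tag{2}$$
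in which the source cumulants $\kappa_{iq}=\kappa_{i,d-q}^*$ are unknown to the receiver.

Let $S$ be the nonempty set of types that is used. We always take it symmetric under $q\mapsto d-q$. A $J\times I$ matrix is *compatible* if it satisfies (2) for all $q\in S$, with some coefficients. We call $\mathbf M$ *locally identifiable* if every compatible matrix sufficiently close to it differs from it by a column scaling. We call it *unique* if every compatible matrix differs from it by a column scaling and permutation.

The column directions have $mI$ real parameters. Once its $I$ coefficients are eliminated, type $q$ leaves $(L_q-I)_+=\max(L_q-I,0)$ equations. This suggests the water-filling threshold
$$I^\star=\max\Big\{I:\ \sum_{q\in S}(L_q-I)_+\ge mI\Big\}.\tag{3}$$
We say that (3) is *exact* if the following holds for **every** choice of nonzero cumulants $\kappa_{iq}$, $q\in S$: almost every $\mathbf M$ is locally identifiable when $I\le I^\star$, and almost no $\mathbf M$ is when $I>I^\star$.

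**Theorem 1** *Let $d=4$ and $S=\{0,\dots,4\}$. For every $J\ge2$, (3) is exact, and*
$$I^\star=\frac{J(J+1)(2J+1)}6=1^2+2^2+\dots+J^2 .$$

**Theorem 2** *Let $d\ge4$ be even.*

*(a) There is a $J_0(d)$ such that (3) is exact for all $J\ge J_0(d)$ and all $S$ other than $\{d/2\}$ and $\{0,d\}$. In this range $I^\star=\lfloor\sum_{q\in S}L_q/(m+|S|)\rfloor$.*

*(b) For $S=\{0,\dots,d\}$, (3) is exact for all but finitely many pairs $(J,d)$.*

**Theorem 3** *In the cases covered by Theorems 1 and 2, if $I<I^\star$, then $\mathbf M$ is unique for almost all $\mathbf M$ and $\kappa$.*

The two sets excluded in Theorem 2(a) consist of one tensor up to conjugation, so they involve no coupling.

By Theorem 1, arrays of 2, 3 and 4 sensors locally identify 5, 14 and 30 sources. For $\mathcal C_Y^{(2,2)}$ alone, the parameter count allows at most 3, 7 and 14. For QAM4 and QAM16 the nonzero fourth-order types are $S=\{0,2,4\}$, and Theorem 2(a) gives, for large $J$,
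$$I^\star=\left\lfloor\frac{J(J+1)(2J^2+4J+3)}{6(2J+1)}\right\rfloor\sim\frac{J^3}6 .$$

Now let $S=\{0,\dots,d\}$, and compare $I^\star$ with the count $L_{d/2}/(2J-1)$ for circular sources. As $J\to\infty$, the ratio tends to $2^d/\binom d{d/2}$. As $d\to\infty$, it tends to $2J-1$: we have $L_{d/2+k}/L_{d/2}\to1$ for each fixed $k$, so that $I^\star\sim L_{d/2}$. For two sensors this means about $d^2/4$ sources, whereas a comparison of all unknowns with all equations predicts only $d^2/6$.

The fourth-order algorithms of [3] handle a number of sources that is quadratic in $J$. For a single tensor, exact dimension results are known for the extreme types [4] and for $p,q\ge3$ [5]. The bound of [6], applied to $\mathcal C_Y^{(2,2)}$, gives about $J^3/8$ sources. It requires an irreducible representation and does not apply to the system (2). Coupled decompositions are studied in [7, 8]. As far as we know, no threshold for (2) has been established, even for general coefficients. Prescribed coefficients are a further difficulty. At order 2, formula (3) gives $I^\star=J$, and it fails for identically distributed sources by [1].

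## 3 LINEARIZATION

We treat $M_i$ and $M_i^*$ as independent variables $z_i=(a_i,b_i)$. Let $\Theta_i\subset\bigoplus_qE_q$ be spanned by

- the *values* $\nu_q(z_i)$, each placed in its own summand;
- the *derivative vectors* $(\kappa_{iq}\,\partial_\zeta\nu_q(z_i))_q$, for $\zeta\in\mathbb C^J\times\mathbb C^J$.

Modulo the values, there are at most $m$ independent derivative vectors. The vectors $\nu_q(z)$ span $E_q$. Hence a value at a general point enlarges any given proper subspace of $E_q$, a fact that we use repeatedly.

A type is *active* if $e_q=L_q-I>0$. An inactive $E_q$ is spanned by the values alone, so we delete these summands. Let $K$ be the number of active types.

**Lemma 1** *Let $S$ contain a non-extreme type. Suppose that, for all nonzero $\kappa_{iq}$ and general $z_i$,*

*(R1) $\dim\sum_i\Theta_i=I(m+K)$ when $I=I^\star$;*

*(R2) $\sum_i\Theta_i$ is the whole space when $I=I^\star+1$.*

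*Then (3) is exact, and the conclusion of Theorem 3 holds.*

*Proof.* Consider the real map from column directions and coefficients to the cumulants (2). Its complexified differential has image $\sum\Theta_i$, evaluated at $b_i=a_i^*$. A nonzero polynomial in $(a,b)$ is nonzero at almost every $(a,a^*)$. So the general rank is attained for almost every $\mathbf M$.

Let $I\le I^\star$, and use only the types that are active at $I^\star$. By (R1) the map is an immersion, hence locally injective. The values are independent, so the coefficients of a nearby compatible matrix are close to $\kappa$. This proves local identifiability.

Let $I>I^\star$, and use all types in $S$. By (R2) the map is a submersion, with fibre of dimension $I(m+|S|)-\sum L_q$. The part of the fibre with unchanged directions has dimension $\sum(I-L_q)_+$. The difference is $mI-\sum(L_q-I)_+>0$, so other directions occur arbitrarily close by.

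For uniqueness we use [9, Theorem 1.5]. Let $\mathcal X$ be an irreducible cone that spans its ambient space and whose projective Gauss map is generically finite. If $I+1$ general tangent spaces of $\mathcal X$ are independent, then a general sum of $I$ points of $\mathcal X$ has only one such decomposition.

Take for $\mathcal X$ the closure of $\{(c_q\nu_q(z))_q\}$, over the types that are active at $I^\star$. Its tangent spaces are the spaces $\Theta$, so (R1) gives the independence. One of these types is non-extreme, since $L_q$ is smallest for extreme $q$. The projection of $\Theta$ on that type determines $a$ and $b$ up to scale. Modulo the values, $\Theta$ is a graph over this projection, and therefore determines the ratios of the $c_q$. Thus the Gauss map is generically finite. The real parameters are Zariski dense, and the claim follows. ∎

It remains to prove (R1) and (R2).

## 4 DECOUPLING OF THE CUMULANTS

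Rescaling $b_i$ by $\lambda_i$ has the same effect on $\Theta_i$ as multiplying $\kappa_{iq}$ by $\lambda_i^q$. Rescaling a summand $E_q$ does not change the rank. Hence the general rank is unchanged by the substitution
$$\kappa_{iq}\ \to\ t^{10(q-s_i)^2}\lambda_i^q\,\kappa_{iq},\qquad t>0,\quad s_i\in\mathbb R,\quad\lambda_i\ne0.\tag{4}$$
This is a degeneration in the spirit of [10]. It is available for every set of nonzero source cumulants.

We let $t\to0$. The general rank is at least the dimension spanned by limits of vectors of $\sum\Theta_i$. We divide the sources into small groups, each of which gives a subspace of limit vectors, called a *block*, in each $E_q$. The number of derivative vectors that end up in $E_q$ is the *share* of type $q$.

Write $T_q(z)$ for the span of all $\partial_\zeta\nu_q(z)$. It contains the value, and has dimension $m+1$, or $J$ if $q$ is extreme. Three kinds of group will be used.

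**Singles.** Take one source, with $s=q$. If $q$ is not extreme, its block in $E_q$ is $T_q(z)$, and elsewhere it gives only its value. If $q=0$, the $n$ derivatives in $a$ go to $E_0$, and the $n$ derivatives in $b$ go to the next type. The case $q=d$ is symmetric.

Singles distribute shares in multiples of $m$ or $n$. The other two kinds move exactly one unit from a *donor* type $k$ to a neighbouring *receiver* type $l$.

**Triples.** Let $k,l,j$ be distinct non-extreme types with $|k-l|=1$. We let three sources collide, a device used for a single tensor in [5]. Place them at $z$, $z+t\xi$ and $z+t\eta$, with $s$ equal to $(k+l)/2+(l-k)/40$, $l$ and $j$, respectively. After normalization, the first source has weight $1$ in $E_l$ and $t^{1/2}$ in $E_k$. All other non-dominant weights are $O(t^{10})$ and play no role.

In each type, write
$$\nu(z+x\xi+y\eta)=\sum f_{\alpha\beta}x^\alpha y^\beta,\qquad D_\zeta=\frac{\nu(z+t\zeta)-\nu(z)}t\quad(\zeta=\xi,\eta).$$
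The values give $f_{00},f_{10},f_{01}$ in every type. Up to $O(t^2)$,
$$\partial_\xi\nu(z+t\xi)-D_\xi=tf_{20},\qquad \partial_\eta\nu(z+t\xi)-D_\eta=t(f_{11}-f_{02}),$$
$$\partial_\xi\nu(z)-D_\xi=-tf_{20},\qquad \partial_\eta\nu(z)-D_\eta=-tf_{02}.$$
The second source therefore gives $T_l(z)$, $f_{20}$ and $f_{11}-f_{02}$ in $E_l$. The third gives the symmetric vectors in $E_j$.

For the first source, subtracting the corresponding derivative vector of the second leaves $O(t)$ in $E_l$, so we obtain $T_k(z)$. The last identity gives $f_{02}$ in $E_l$. Adding the two identities on the left leaves $O(t^2)$ in $E_l$ and a nonzero multiple of $t^{3/2}f_{20}$ in $E_k$. The blocks in $E_k$, $E_l$ and $E_j$ are thus
$$T_k(z)+\langle f_{20}\rangle,\qquad T_l(z)+\langle f_{20},f_{11},f_{02}\rangle,\qquad T_j(z)+\langle f_{02},f_{11}-f_{20}\rangle,\tag{5}$$
with shares $m-1$, $m+1$ and $m$.

**Strings.** Put $u=d/2+1$ sources at the points $\tau=1,\dots,u$ of a general line $z(\tau)=(a+\tau a',b+\tau b')$. Along this line every $\nu_q$ is a rational normal curve of degree $d$. By Hermite interpolation, its $u$ values and $u$ derivatives $\nu_q'(\tau)$ satisfy exactly one relation, in which all the derivatives occur.

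There is no other relation between the spaces $T_q(z(\tau))$. Indeed, directions outside $\langle a,a'\rangle\times\langle b,b'\rangle$ give curves of degree $d-1$ in independent subspaces. For non-extreme $q$, what remains is a problem for polynomials of bidegree $(p,q)$ in $(x,y)$, at points on $x=y$. The multiples of $x-y$ have arbitrary normal derivatives of degree at most $d-2$ along this line, and $u\le d-1$.

Let $k,l$ be neighbouring active types. Take $s$ slightly closer to $k$ than to $l$, so that $k$ dominates and $l$ comes second. The donor gets $\sum_\tau T_k(z(\tau))$. The combination of derivative vectors that vanishes in $E_k$ gives a vector $\sum_\tau\gamma_\tau\nu_l'(\tau)$ in $E_l$. Through the $\lambda_i$ in (4), the $\gamma_\tau$ can be any nonzero numbers.

- If $k$ is not extreme, we choose this vector outside the span of the values. The shares of $k$ and $l$ are $um-1$ and $1$.
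- If $k=0$ and $l$ is not extreme, the share of $k$ is $un-1$. In $E_l$ we get the span $A$ of the values and the derivatives in $b$, of dimension $uJ$. We also get one freely chosen general vector of $B=A+\langle\nu_l'(1),\dots,\nu_l'(u)\rangle$, where $\dim B/A=u-1\ge2$. The case $k=d$ is symmetric.

In all other types a string gives $u$ independent values.

Each group can be moved by its own element of $G=GL_J\times GL_J$. The parameter space is irreducible, and having maximal rank in a given $E_q$ is an open condition. We may therefore verify this condition for each $q$ separately.

## 5 SUBSPACES IN GENERAL POSITION

The first lemma is the stationarity argument of [11, 6], for blocks of different shapes.

**Lemma 2** *Let $A_1,\dots,A_r\subset E_q$ be independent general $G$-translates of subspaces of dimension at most $\ell$.*

*(a) If $\sum\dim A_i\le L_q-\ell^2$, their sum is direct.*

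*(b) If they are translates of at most $v$ subspaces and $\sum\dim A_i>L_q+v\ell^2$, their sum is $E_q$.*

*(c) If $q$ is not extreme, $A_i=T_q(z_i)$ and $r(m+1)\le L_q-m(m-1)/2$, their sum is direct.*

*Proof.* Let $W\ne E_q$ be a sum of general translates, and let another general translate $A$ meet it nontrivially. We claim that adding to $W$ a new general translate of a suitable summand enlarges $A\cap W$.

Otherwise, exchanging any one summand for a new translate leaves $A\cap W$ unchanged. After exchanging them all, we see that $A\cap W$ lies in a general sum of this form. The vectors with this property form a $G$-submodule of the irreducible module $E_q$. Hence $W=E_q$, a contradiction.

So, once a sum fails to be direct, at most $\ell-1$ further translates fill $E_q$. This gives (a). For (b), hold $\ell$ translates of each subspace in reserve, or all of them if there are fewer. The sum of the rest is not direct, and the reserve completes it. In (c), the successive increases in dimension, starting from the first failure, are at most $m,m-1,\dots,1$. A failure thus implies $L_q\le r(m+1)-1+m(m-1)/2$. ∎

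**Lemma 3** *Let $\Lambda$ be a space of polynomials of degree at most $\delta$ in $v\ge2$ variables. Suppose that the value and the first derivatives at a general point are independent on $\Lambda$. For general directions $\xi,\eta$, they remain independent*

*(a) together with $\partial_\xi^2$, if $\dim\Lambda\ge v+2$;*

*(b) together with $\partial_\xi^2,\ \partial_\xi\partial_\eta,\ \partial_\eta^2$, if $\dim\Lambda\ge v\delta+2$.*

*Proof.* Take general coordinates. Order the monomials by increasing degree, and then reverse lexicographically:
$$1,\ x_1,\dots,x_v,\ x_1^2,\ x_1x_2,\ x_2^2,\ x_1x_3,\ \dots$$
Apply Galligo's theorem on generic initial ideals [12, §15.9] to the homogenization of $\Lambda$. It shows that the set of the $\dim\Lambda$ initial monomials is closed under division, and under replacing a factor $x_j$ by $x_i$ with $i<j$.

By hypothesis this set contains $1,x_1,\dots,x_v$. In case (a) it contains another monomial, hence $x_1^2$. In case (b) it contains a monomial other than the $v\delta+1$ monomials $x_1^i$ and $x_1^ix_j$. Hence it contains $x_2^2$, $x_1x_2$ and $x_1^2$. ∎

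We also use two classical results.

- *Alexander–Hirschowitz* [4]. For $\delta\in\{3,4\}$ and general $a_1,\dots,a_r$, the spaces $a_i^{\delta-1}\mathbb C^J$ are independent whenever $rJ<\dim\mathrm{Sym}^\delta\mathbb C^J$.
- *Rado* [13]. General vectors $v_i\in B_i$ are independent if $\dim\sum_{i\in P}B_i\ge|P|$ for every index set $P$.

## 6 FOURTH-ORDER ANALYSIS

We prove Theorem 1. Let $I=J(J+1)(2J+1)/6$. Then $\sum_qL_q=\binom{2J+3}4=I(m+5)$, and
$$e_0=\binom{J+1}4,\qquad e_0+e_1=m\,\frac{J(J+1)(5J+2)}{48}.$$
Hence $I=I^\star$, with equality in (3). It suffices to show that the $\Theta_i$ span the whole space, since this gives both (R1) and (R2). We first assume $J\ge3$.

**The groups.** Write
$$e_0+e_1=mR+g,\quad|g|\le n,\qquad\qquad e_0=nh+\rho,\quad0\le\rho<n.$$
The first values are:

| $J$ | $I$ | $R$ | $g$ | $h$ |
|---|---|---|---|---|
| 3 | 14 | 4 | 1 | 0 |
| 4 | 30 | 9 | 1 | 1 |
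| 5 | 55 | 17 | −1 | 3 |
| 6 | 91 | 28 | 0 | 7 |

We need the inequalities
$$R-h-1\ge2|g|,\qquad I-2R\ge2|g|,\qquad J(h+1+2|g|)<L_0,\tag{6}$$
$$2R-2g\ge m(m-1)/2,\qquad 2R-4|g|\ge3m-2\ \text{ if }g<0,\tag{7}$$
$$I-R\ge2n+J(n+6)\ \text{ if }J\ge7.\tag{8}$$
For $J\le6$ they follow from the table. For $J\ge7$ they follow from $|g|\le n$, $\,|R-J(J+1)(5J+2)/48|\le\frac12$ and $h\le J(J+1)(J-2)/24$.

We use $R$ *left*, $I-2R$ *middle* and $R$ *right* sources. Form $2|g|$ triples on the types $1,2,3$, each with one source from each class. If $g>0$, half of them donate from type 2 to type 1, and half from 2 to 3. If $g<0$, these directions are reversed.

The other middle sources are singles with $s=2$. Of the other left sources, $h$ have $s=0$, one *special* source $(a,b)$ has $s=1/4$, and the rest have $s=1$. The right sources are arranged symmetrically. By symmetry, we need only fill $E_2$, $E_0$ and $E_1$.

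**Type 2.** By (7) and Lemma 2(c), the $I-2R$ spaces $T_2(z_i)$ are independent. Their sum has codimension $2R-2g$.

We add the second derivatives in (5), one triple at a time. Each time we apply Lemma 3, with $v=m$ and $\delta=4$, to the annihilator $\Lambda$ of what has been collected at the other points. If $g>0$, then $\dim\Lambda\ge m+2$. If $g<0$, then $\dim\Lambda\ge m+4+2R-4|g|\ge4m+2$.

The codimension is now $2R-4|g|$. This is the number of left and right sources outside the triples, and their values fill $E_2$.

**Type 0.** The block of a triple lies in one space $T_0(z)$. By (6) and the Alexander–Hirschowitz theorem, these spaces and those of the $h+1$ sources with $s<1/2$ are independent. Now add the remaining values. Without the derivatives of the special source we obtain a subspace of codimension $\rho$. With them we obtain $E_0$.

Consequently, $n-\rho$ of the derivatives in $a$ of the special source can be cancelled in $E_0$. This source has relative weight $t^5$ in $E_1$, whereas the sources with $s=0$ have $t^{10}$. So the cancellation leaves limit vectors $a^2U\otimes b$ in $E_1$, where $U$ has dimension $n-\rho$ modulo $a$. The space $U$ does not depend on any $b_i$.

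**Type 1.** Let $W\subset E_1$ be spanned by the limit vectors of the left sources and the triples. Replacing $U$ by $0$ and by $\mathbb C^J$ gives $W^-\subset W\subset W^+$. Each of the remaining sources, say $f$ in number, contributes only a value $a_i^3\otimes b_i$. The share of type 1 is $e_1$, so $W$ has codimension $f$ if its blocks are independent. We claim that, for general parameters,

(i) the blocks of $W^+$ are independent;

(ii) $W^-$ and any $f-\rho$ of the remaining spaces $a_i^3\otimes\mathbb C^J$ span $E_1$.

Neither claim involves $U$, so we may specialize. The space $W^+$ consists of $h$ spaces $a_i^3\otimes\mathbb C^J$, of $R-h$ spaces $T_1(z_i)$, and of the second derivatives of the triples. We include all three second derivatives for every triple.

Take the $b_i$ of the spaces $T_1(z_i)$ to be coordinate vectors, and let $\xi,\eta$ move only $a$. Everything then splits over the $J$ copies of $\mathrm{Sym}^3\mathbb C^J$ in $E_1$. Suppose that a copy receives $r$ of the spaces $T_1(z_i)$, of which $w$ belong to triples. It then contains $r$ spaces $a_i^2\mathbb C^J$, $3w$ second derivatives and $R-r$ general values. We can arrange that, in every copy,
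$$R+nr+3w<\binom{J+2}3=\frac{L_1}J.\tag{9}$$

- For $J=3$, take $(r,w)=(1,1),(1,1),(2,0)$.
- For $J=4,5,6$, distribute cyclically, triples first. The left side is at most $18,32,48$, and the right side is $20,35,56$.
- For $J\ge7$, the same distribution gives $w\le2$ and $r<(R-h)/J+1$. Moreover, $JR+n(R-h)=L_1-(I-R)+\rho-g$. Hence (9) follows from (8).

In each copy, the $r$ spaces are independent by the Alexander–Hirschowitz theorem. The second derivatives can be added by Lemma 3(b), since (9) gives $\dim\Lambda\ge R-r+n+5\ge3n+2$. The values are added last. This proves (i).

By (9), $W^-$ has positive codimension in each of the $n+1$ copies. These codimensions sum to $f+n-\rho$, so each is at most $f-\rho$. This proves (ii).

Now fix all parameters except the $b_i$ of the $f$ remaining sources. This fixes $W$. We apply Rado's theorem to the spaces $a_i^3\otimes\mathbb C^J$ modulo $W$. If $|P|\le f-\rho$, its condition holds even modulo $W^+$, by (i) and the generality of the values. For larger $P$ it holds by (ii). Thus $E_1$ is filled.

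**Two sensors.** Here $I=5$, and the active types are $1,2,3$. Let polynomials $F_1,F_2,F_3$ in $(x,y)$, of bidegrees $(3,1),(2,2),(1,3)$, annihilate all the $\Theta_i$. Place the sources at $(0,0)$, $(\infty,0)$, $(0,\infty)$, $(\infty,\infty)$ and $(1,1)$. The first four sources force
$$F_2=r_1x+r_2xy^2+r_3y+r_4x^2y+r_5xy,$$
$$F_1=r_1(\alpha_1x+\alpha_2x^2)+r_2(\alpha_3x+\alpha_4x^2)y,\qquad F_3=r_3(\beta_1y+\beta_3y^2)+r_4(\beta_2y+\beta_4y^2)x,$$
with $\alpha_i=-\kappa_{i2}/\kappa_{i1}$ and $\beta_i=-\kappa_{i2}/\kappa_{i3}$. By choosing the $\lambda_i$ in (4), we may assume that all the sums below are nonzero. The values at $(1,1)$ determine $r_5$ and give, for some scalars $A,B$,
$$(r_1,r_2)=A(\alpha_3+\alpha_4,\,-\alpha_1-\alpha_2),\qquad(r_3,r_4)=B(\beta_2+\beta_4,\,-\beta_1-\beta_3).$$

What remains is the condition $\lambda_5^{-1}\kappa_{51}\nabla F_1+\kappa_{52}\nabla F_2+\lambda_5\kappa_{53}\nabla F_3=0$ at $(1,1)$. This is a $2\times2$ system in $(A,B)$. As $\lambda_5\to0$, its determinant is
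$$-\lambda_5^{-1}\kappa_{51}\kappa_{52}(\alpha_1+\alpha_2)(\alpha_3+\alpha_4)(\beta_1+\beta_2+\beta_3+\beta_4)+O(1).$$
Hence all $F_q$ vanish. This completes the proof of Theorem 1. ∎

## 7 OTHER SETS OF CUMULANTS

We prove Theorem 2. Fix $I\in\{I^\star,I^\star+1\}$, and let $c$ be a middle active type. By (3), the number $\Delta=|\sum e_q-mI|$ is at most $m$ plus the number of types that are active at $I^\star$.

We will give every type $q\ne c$ a share of exactly $e_q$. The share of $c$ is then $e_c-\Delta$ if $I=I^\star$, and $e_c+\Delta$ otherwise. Suppose that all blocks have dimension at most $\ell$, and that
$$\text{for each }q,\text{ at least }\ell^2+\Delta\text{ singles give only a value in }E_q.\tag{10}$$
The other blocks in $E_q$ are then independent by Lemma 2(a). The values in (10) stay independent until $E_q$ is full. This gives (R1) and (R2).

**The basic allocation.** We work from both ends towards $c$. At type $q$, subtract from $e_q$ the share already assigned to it, and divide the result by $m$, or by $n$ if $q$ is extreme. The quotient is the number of singles with $s=q$. The remainder is the number of strings that donate to $q$ from its inner neighbour. All sources left over become singles with $s=c$.

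Each step assigns to the inner neighbour a share of less than $um^2$, plus at most $e_q$ if $q$ is extreme. We take $\ell=u(m+1)$. We must check that no count is negative and that (10) holds.

**Fixed order, $S\ne\{0,d/2,d\}$.** As $J\to\infty$, we have $L_q\sim J^d/(p!\,q!)$ and $I=O(J^{d-1})$. So all types are active, and $e_q\ge(d-o(1))L_0$ for non-extreme $q$. Every type therefore has a number of singles of order $J^{d-1}$, while $\ell^2+\Delta=O(J^2)$. The set $S$ contains at least two non-extreme types, and their singles give (10).

**Fixed order, $S=\{0,d/2,d\}$.** This is the QAM case when $d=4$. Every single now sends derivatives to $c=d/2$, so (10) fails. We use strings with an extreme donor instead.

Choose $g\in[6\ell^2,6\ell^2+n)$ with $g(un-1)\equiv e_0\pmod n$. Take $g$ strings from $0$ to $c$. Their share in $E_0$ is $O(J^3)$, so singles can complete it to $e_0$. Do the same for type $d$. The other sources become singles with $s=c$. Their number has order $J^{d-1}$, because $L_c/L_0\to\binom dc>2$. Thus (10) holds for $q=0$ and $q=d$.

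In $E_c$, let $W$ be spanned by everything except the $2g$ freely chosen vectors of the strings. By Lemma 2(a) its blocks are independent, and it has codimension $f=2g\pm\Delta\ge11\ell^2$. We check Rado's condition modulo $W$ for the spaces $B$ of the strings, for index sets with $|P|\le f$.

- If $|P|\le f-\ell^2-u$, enlarge $A$ to $B$ in $\lceil|P|/(u-1)\rceil$ of these strings. By Lemma 2(a), the dimension increases by at least $|P|$.
- Otherwise, enlarge all $|P|$ strings. The dimensions of the blocks then sum to at least $L_c-f+2|P|>L_c+7\ell^2$. There are seven shapes: three from singles, and $A$ and $B$ from each side. By Lemma 2(b) they span $E_c$.

Hence $\min(2g,f)$ of the free vectors are independent modulo $W$. This proves (a).

**All types, $J\ge3$.** By Theorem 1 we may assume $d\ge6$. Let $c=d/2$ and let $J+d\to\infty$. We have $\binom{c+n}n\ge\max(c,n)^2/2$, and $\binom{c+n}n\ge\max(c,n)^4/24$ if $\min(c,n)\ge4$. Therefore $L_c/(dn)^3\to\infty$. Since $I\ge\lfloor L_c/(m+1)\rfloor$, it follows that
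$$I/(d^3n^2)\to\infty.\tag{11}$$

For $q<c$ we have
$$L_{q+1}-L_q=L_q\,\frac{n(p-q-1)}{(p+n)(q+1)}.\tag{12}$$
If $q$ is active, this gives $e_{q+1}-e_q\ge I/d^2$. By (11) this eventually exceeds $2um^2+\Delta$, so the basic allocation is possible.

The largest of the $e_q$ satisfies $e_c\ge(mI-\Delta)/(d+1)$. On the other hand, (12) gives
$$e_c\le\tfrac43(L_{c-1}-I)_++2mI/d^2.$$
Hence $e_{c-1}\ge mI/(3d+3)$ eventually. So the types $c$ and $c-1$ each have at least a constant times $I/d$ singles. By (11) this exceeds $\ell^2+\Delta=O(d^2n^2)$, which gives (10).

**All types, $J=2$.** Here $e_q=e_c-(q-c)^2$. As $d\to\infty$ we have $e_c\to\infty$, and both $K$ and $\Delta$ are $O(\sqrt{e_c})$. Eventually all active types have $p,q\ge2$, and all but the two outermost have $e_q\ge4$.

We again work inwards, now with triples instead of strings. If the unassigned part of $e_q$ is odd, one triple gives share 1 to $q$ and share 3 to its inner neighbour. The rest is filled with singles. The third source of each triple is taken from the singles of a type in $\{c-1,c,c+1\}$ other than its donor and receiver. This changes no share.

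Each of these three types keeps $e_c/2-O(\sqrt{e_c})$ singles. So (10) holds with $\ell=6$, and (b) is proved. ∎

Theorem 3 now follows from Lemma 1.

## 8 STRONG NOISE

The threshold of Theorem 1 also matters for methods that do not use cumulants. Let $N$ have independent real and imaginary components of variance $\sigma^2$, and let $\sigma\to\infty$. We use the moment-matching argument familiar from [14].

**Corollary 1** *Let each source be bounded, with an even density that is bounded below on a disc around 0, and with all its fourth-order cumulants nonzero. Put $I^\star=J(J+1)(2J+1)/6$.*

*(a) Let $I<I^\star$. For almost all $\mathbf M$ and $\kappa$, $O(\sigma^8)$ samples distinguish (1) from any fixed model with $I$ bounded sources and different column directions.*

*(b) Let $I>I^\star$. For almost every $\mathbf M$ there is such a model that no test distinguishes from (1) with $o(\sigma^{12})$ samples.*

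*Proof.* (a) By Theorem 3, the two signals $Z=\mathbf MX$ and $Z'$ differ in a moment of order at most 4. A Hermite polynomial of $Y$ estimates this moment without bias, with variance $O(\sigma^8)$.

(b) The proof of Lemma 1 gives a model with different directions and the same fourth-order cumulants, with parameters arbitrarily close to the true ones. Since $I\ge J^2$, the columns span the spaces of all second-order types. Small changes of the coefficients therefore match these statistics too. The new source moments are realized by adding small even polynomials to the densities on the disc.

Now $Z$ and $Z'$ have equal moments up to order 5. Let $\phi$ be the density of the noise, and let $\pi,\pi'$ be those of the observations. Jensen's inequality gives $\pi\ge\phi/2$ for large $\sigma$. Hence
$$\int\frac{(\pi-\pi')^2}{\pi}\le2\sum_{j\ge6}\frac{\|\mathrm E Z^{\otimes j}-\mathrm E Z'^{\otimes j}\|^2}{j!\,\sigma^{2j}}=O(\sigma^{-12}),$$
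where the signals are viewed in $\mathbb R^{2J}$. The total variation distance for $o(\sigma^{12})$ samples therefore tends to 0. ∎

## 9 CONCLUSION

The additional statistics of non-circular sources increase the number of columns that can be identified, and (3) measures the increase. When all three fourth-order source cumulants are nonzero, the local threshold is $1^2+\dots+J^2$ for every array size, whatever the source distributions. For QAM sources the formula is proved for large arrays, and for the full set of cumulants of an even order it is proved up to finitely many cases. We have not computed $J_0(d)$ or decided those cases. Global uniqueness at $I=I^\star$, and for prescribed source cumulants, is also left open.

## REFERENCES

[1] L. De Lathauwer, B. De Moor, "On the blind separation of non-circular sources," *Proc. EUSIPCO*, 2002.

[2] J. Eriksson, V. Koivunen, "Complex random vectors and ICA models: identifiability, uniqueness, and separability," *IEEE Trans. Inform. Theory* 52, 2006.

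[3] L. De Lathauwer, J. Castaing, J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.* 55, 2007.

[4] J. Alexander, A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.* 4, 1995.

[5] F. Galuppi, A. Oneto, "Secant non-defectivity via collisions of fat points," *Adv. Math.* 409, 2022.

[6] A. Taveira Blomenhofer, A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335.

[7] M. Sørensen, L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms. Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.* 36, 2015.

[8] E. Angelini, F. Galuppi, M. Mella, G. Ottaviani, "On the number of Waring decompositions for a generic polynomial vector," *J. Pure Appl. Algebra* 222, 2018.

[9] A. Massarenti, M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," arXiv:2210.13524.

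[10] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra* 212, 2008.

[11] B. Ådlandsvik, "Joins and higher secant varieties," *Math. Scand.* 61, 1987.

[12] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, 1995.

[13] R. Rado, "A theorem on independence relations," *Quart. J. Math.* 13, 1942.

[14] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. S. Wein, "Estimation under group actions: recovering orbits from invariants," *Appl. Comput. Harmon. Anal.* 66, 2023.
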